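# ADMISSIBLE DIRECTIONS FOR SECOND-ORDER RADIAL-ASYMPTOTIC DERIVATIVES AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask in how many directions $(\bar u,\bar v)$ the hypothesis $D_S^2F(x_0,y_0,\bar u,\bar v)(0)=\{0\}$ on the second-order radial-asymptotic derivative can hold at some point of the graph. Here $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has nonempty values and $n\ge2$. For $n=2$, the unit vectors among these directions lie on countably many Lipschitz curves, and this is sharp. For single-valued $C^k$ maps, the directions form a Lebesgue null set whenever $km\ge n-1$. We then prove that they form a null set for all $n$, $m$ and $F$ if and only if every Kakeya set, in every dimension, has full upper box dimension. If this conjecture fails, there is $\theta>0$ such that, whenever $km\le\theta n$, some $C^k$ map satisfies the hypothesis in every direction with $\bar u\ne0$. As a consequence, the Assouad and upper box forms of the Kakeya conjecture, each asserted in all dimensions, are equivalent.

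**Key words:** *second-order radial-asymptotic derivatives, radial-semi-derivatives, Sard theorem, segments in Lipschitz graphs, Kakeya sets*

**Mathematics Subject Classification:** *49J52, 49J53, 90C31, 28A78*

## 1 Introduction

Second-order derivatives of set-valued maps are a standard tool for optimality conditions and sensitivity analysis. Contingent derivatives are treated in [1], asymptotic second-order tangent cones in [13], and the TP-derivative in [15]. Tung [16] combined these ideas in the second-order radial-asymptotic derivative $D_S^2F$, which was later applied to Borwein perturbation maps in [14].

Two hypotheses in [16] are imposed along a given direction $(\bar u,\bar v)$. The sum and chain rules assume a second-order radial-semi-derivative. The criterion for directional compactness [16, Proposition 5.1] assumes
$$D_S^2F(x_0,y_0,\bar u,\bar v)(0)=\{0\}.\tag{1.1}$$
For locally Lipschitz single-valued maps, we will see that these amount to the same requirement. Call a direction *admissible* if (1.1) holds at some point of the graph. We ask a question of Sard type: *must almost every direction be inadmissible, and how much smoothness does this take?*

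The question is specific to $D_S^2F$. One of its two step sizes is unrestricted, so (1.1) forces the graph of a map with nonempty values to contain a segment, along which the map satisfies a Lipschitz estimate.

Segments in convex surfaces are well understood. McMinn [11] covered their directions by countably many Lipschitz curves in $\mathbb R^3$. Ewald, Larman and Rogers [3] showed that in $\mathbb R^d$ these directions have $\sigma$-finite $(d-2)$-dimensional measure. For semialgebraic sets, related bounds are due to Katz and Rogers [6]. For general sets one meets the Kakeya conjecture. It was proved in the plane by Davies [2] and in $\mathbb R^3$ by Wang and Zahl [18], who had earlier proved its Assouad form there [17]. The preprint [12] treats $\mathbb R^4$, and we know of no published proof in higher dimensions. Other forms of the conjecture are compared in [5, 7, 8].

Our answer has three parts.

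- For $n=2$ we determine exactly which sets of directions can be admissible. This extends McMinn's theorem to nonconvex Lipschitz surfaces of any codimension.
- For $C^k$ maps $\mathbb R^n\to\mathbb R^m$, almost every direction is inadmissible when $km\ge n-1$.
- The remaining question, taken over all dimensions, is equivalent to the upper box Kakeya conjecture. If the conjecture holds, no smoothness is needed. If it fails, the number of derivatives needed for $m=1$ grows linearly in $n$.

We neither prove nor assume the conjecture. The main step is a construction that turns any counterexample into a $C^k$ function having a Kakeya set in each level set over an interval. It also shows that the Assouad form, asserted in all dimensions, implies the upper box form. We have not found these results in the literature.

Section 2 collects definitions and known facts. Section 3 interprets admissibility geometrically. Section 4 bounds the set of admissible directions, and Section 5 proves the equivalence with the Kakeya conjecture.

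## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\mathcal H^s$ is Hausdorff measure. We write $N(E,\delta)$ for the least number of closed balls of radius $\delta$ covering $E$. The Hausdorff, lower box, upper box and Assouad dimensions of a compact set satisfy $\dim_H\le\underline{\dim}_B\le\overline{\dim}_B\le\dim_A$, see [5]. A Lipschitz curve is a Lipschitz image of $[0,1]$.

The next definition is from [16], with $s_j$ in place of the product $\frac12t_jr_j$ used there.

**Definition 2.1.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$, $(x_0,y_0)\in\operatorname{gr}F$ and $(\bar u,\bar v)\in\mathbb R^n\times\mathbb R^m$.

(i) $D_S^2F(x_0,y_0,\bar u,\bar v)(u)$ is the set of $v$ for which there are $t_j\to0^+$, $s_j>0$ and $(u_j,v_j)\to(u,v)$ with $s_ju_j\to0$ and
$$y_0+t_j\bar v+s_jv_j\in F(x_0+t_j\bar u+s_ju_j).\tag{2.1}$$

(ii) $F$ has a *second-order radial-semi-derivative* at $(x_0,y_0)$ with respect to $(\bar u,\bar v)$ in direction $u$ if this set is nonempty and each of its elements $v$ has the following property. For all $t_j\to0^+$, $s_j>0$ and $u_j\to u$ with $s_ju_j\to0$, some $v_j\to v$ satisfies (2.1).

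A *Kakeya set* in $\mathbb R^d$ is a compact set containing a unit segment in every direction. Let $\kappa(d)$ be the infimum of the upper box dimensions of such sets. The *upper box Kakeya conjecture* states that $\kappa(d)=d$ for all $d$.

Two elementary observations will be used. First, a product of Kakeya sets is a Kakeya set. Second, suppose a compact set contains segments of a fixed length in a nonempty open set of directions. Then a finite union of rotated and dilated copies of it is a Kakeya set with the same upper box and Assouad dimensions.

We also need the following results.

**(F1)** (Whitney [19].) Let $Z\subset\mathbb R^n$ be compact. If $h:Z\to\mathbb R^m$ satisfies $\|h(x)-h(y)\|\le c\|x-y\|^{k+1}$, then $h$ extends to a $C^k$ map on $\mathbb R^n$. If such an estimate holds for every $k$, the extension can be taken $C^\infty$. This is the extension theorem with all prescribed derivatives equal to zero.

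**(F2)** (Federer [4, 3.4.3].) Let $g$ be a $C^k$ map, $k\ge1$, from an open subset of $\mathbb R^r$ to a Euclidean space, and let $0\le\nu<r$ be an integer. The image of $\{\operatorname{rank}Dg\le\nu\}$ is $\mathcal H^{\nu+(r-\nu)/k}$-null.

**(F3)** (Projection theorem [10, Chapter 9].) For compact $V\subset\mathbb R^p$ and $1\le l\le p$, some linear $\pi:\mathbb R^p\to\mathbb R^l$ satisfies $\dim_H\pi V=\min\{\dim_HV,l\}$.

**(F4)** (Keleti and Máthé [8, Theorem 1.7].) For nonempty compact $V\subset\mathbb R^l$ and $\varepsilon>0$, there is a compact $S$ with $\overline{\dim}_BS<l-\dim_HV+\varepsilon$ such that $V+S$ has nonempty interior.

**(F5)** (Łaba and Tao [9].) $\kappa(d)>(d+2)/2$ for $d\ge4$.

## 3 Admissible Directions

**Definition 3.1.** A direction $(\bar u,\bar v)$ is *admissible* for $F$ if (1.1) holds for some $(x_0,y_0)\in\operatorname{gr}F$. The set of admissible directions is denoted by $\mathcal A(F)\subset\mathbb R^{n+m}$.

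**Proposition 3.2.** *Condition (1.1) holds if and only if there are $\Lambda,\rho>0$ such that*
$$\|y-y_0-t\bar v\|\le\Lambda\|x-x_0-t\bar u\|\tag{3.1}$$
*whenever $0<t<\rho$, $\|x-x_0\|<\rho$ and $y\in F(x)$.*

*Proof.* The derivative at $u=0$ always contains $0$: take $s_j=\sqrt{t_j}$ and $(u_j,v_j)=-\sqrt{t_j}(\bar u,\bar v)$. If (3.1) holds, then (2.1) gives $\|v_j\|\le\Lambda\|u_j\|$ for large $j$, and (1.1) follows.

If (3.1) fails for all $\Lambda,\rho$, there are $t_j\to0^+$, $x_j\to x_0$ and $y_j\in F(x_j)$ with
$$s_j:=\|y_j-y_0-t_j\bar v\|>j\|x_j-x_0-t_j\bar u\|.$$
Put $u_j=(x_j-x_0-t_j\bar u)/s_j$ and $v_j=(y_j-y_0-t_j\bar v)/s_j$. Then $u_j\to0$ and $s_ju_j\to0$. A subsequence of $(v_j)$ converges to a unit vector, which belongs to the derivative at $0$. □

Taking $(x,y)=(x_0,y_0)$ in (3.1) shows that every nonzero admissible direction has $\bar u\ne0$.

**Proposition 3.3.** *Let $f:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and $y_0=f(x_0)$. The following are equivalent:*

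(i) *$f$ satisfies (1.1);*

(ii) *$f(x_0+t\bar u)=y_0+t\bar v$ for all small $t>0$;*

(iii) *$f$ has a second-order radial-semi-derivative at $(x_0,y_0)$ with respect to $(\bar u,\bar v)$ in some direction $u$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant near $x_0$. Proposition 3.2 gives (i)⇔(ii).

Assume (ii) and take $u=0$. For any $t_j,s_j,u_j$ as in Definition 2.1(ii), the vector $v_j$ determined by (2.1) satisfies $\|v_j\|\le\Lambda\|u_j\|$ for large $j$. This proves (iii).

Assume (iii), and suppose that $e_j:=\|f(x_0+t_j\bar u)-y_0-t_j\bar v\|>0$ for some $t_j\to0^+$. Apply Definition 2.1(ii) with $s_j=e_j^2$ and $u_j=u$. It gives a convergent sequence $v_j$ with $e_j\le(\Lambda\|u\|+\|v_j\|)e_j^2$ for large $j$. This is impossible, since $e_j\to0$. □

**Example 3.4.** For affine $f$, the set $\mathcal A(f)$ is an $n$-dimensional subspace. For $f(x_1,x_2)=x_1x_2$, a direction with $\bar u\neq0$ is admissible exactly when $\bar u_1\bar u_2=0$. Thus, for a particular $\bar u$, every $\bar v$ may be admissible.

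The next example explains two restrictions in our setting.

**Example 3.5.** If $\operatorname{gr}F$ is a single point, (3.1) holds for every $\bar u\ne0$. We therefore assume that $F$ has nonempty values.

The weaker condition $D_S^2F(x_0,y_0,\bar u,\bar v)(0)\cap(-C)=\{0\}$, also used in [16], behaves differently. For $f(x)=\|x\|^2$ and $C=\mathbb R_+$, convexity shows that it holds whenever $\bar v=2\langle x_0,\bar u\rangle$, whereas $\mathcal A(f)=\{0\}$. We do not study this weaker condition.

Write points of $\mathbb R^n$ as $(t,x')\in\mathbb R\times\mathbb R^{n-1}$. For a locally Lipschitz $f$, consider the closed set
$$G(f)=\{(a,b)\in\mathbb R^{n-1}\times\mathbb R^{n-1}:\ t\mapsto f(t,a+tb)\text{ is affine on }[0,1]\}.$$
Define
$$\alpha(a,b)=f(0,a),\qquad\beta(a,b)=f(1,a+b)-f(0,a),\qquad w(a,b)=(b,\beta(a,b)),$$
and put $V(f)=w(G(f))$. The map $w$ is locally Lipschitz.

**Proposition 3.6.** *Let $F$ have nonempty values. Then $\mathcal A(F)\setminus\{0\}$ is covered by countably many sets which, after a permutation of the first $n$ coordinates, have the form*
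$$\{r(1,z):r\in\mathbb R,\ z\in V(f)\}$$
*with $f$ locally Lipschitz. If $F$ is single-valued and $C^k$, the maps $f$ can be taken $C^k$.*

*Proof.* Let $E_j$ be the set of $x$ such that $F(x)$ is a singleton $\{\varphi(x)\}$ and
$$F(z)\subset\varphi(x)+j\|z-x\|\mathbb B\quad\text{whenever }\|z-x\|<1/j.$$
Cover $\mathbb R^n$ by countably many open balls of diameter less than $1/j$. On the intersection of $E_j$ with each ball, $\varphi$ is Lipschitz and so has a Lipschitz extension $g$ to $\mathbb R^n$. This produces countably many maps $g$.

Let $(\bar u,\bar v)\ne0$ be admissible at $(x_0,y_0)$. Since the values are nonempty, (3.1) gives $F(x_0+t\bar u)=\{y_0+t\bar v\}$ for small $t>0$. It also places these points $x_0+t\bar u$ in a single $E_j$. Hence the graph of one of the maps $g$ contains a segment parallel to $(\bar u,\bar v)$. If $F$ is $C^k$, simply take $g=F$.

Permute coordinates so that $\bar u_1\ne0$. The projection of the segment on the first axis contains an interval $[\lambda,\lambda+\mu]$ with $\lambda,\mu$ rational and $\mu>0$. For $f(x)=\mu^{-1}g(\lambda e_1+\mu x)$, we obtain $(\bar u,\bar v)/\bar u_1\in\{1\}\times V(f)$. □

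For $n=1$, it follows that $\mathcal A(F)$ lies in countably many lines. From now on, $n\ge2$.

## 4 Size of the Set of Admissible Directions

We begin with two variables, where no regularity is needed.

**Theorem 4.1.** *Let $D\subset\mathbb R^2\times\mathbb R^m$ be a set of unit vectors $(\bar u,\bar v)$ with $\bar u\ne0$. The following are equivalent:*

(i) *$D\subset\mathcal A(F)$ for some $F:\mathbb R^2\rightrightarrows\mathbb R^m$ with nonempty values;*

(ii) *$D$ is covered by countably many Lipschitz curves;*

(iii) *$D\subset\mathcal A(f)$ for some locally Lipschitz $f:\mathbb R^2\to\mathbb R^m$.*

*Proof.* (i)⇒(ii). By Proposition 3.6, it suffices to cover $V(f)$ by countably many Lipschitz curves. Put $G=G(f)\subset\mathbb R^2$. For $p=(a,b)$, let $\ell_p=\{(t,a+tb):0\le t\le1\}$.

Call $p\in G$ *flat* if there are an affine map $h$ and a neighborhood $U$ of $p$ such that $f=h$ on $\ell_{p'}$ for all $p'\in G\cap U$. Then $w(G\cap U)$ lies in the line $\{(b,Dh(1,b)):b\in\mathbb R\}$, where $Dh$ is the linear part of $h$. Countably many such neighborhoods cover the flat points.

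Let $G^*$ be the set of the remaining points of $G$. With $J_1=(0,\frac12)$ and $J_2=(\frac12,1)$, define the open symmetric cones
$$C_i=\{(a,b):b\ne0,\ -a/b\in J_i\},\qquad i=1,2.$$
Thus $q-p\in C_i$ means that $\ell_p$ and $\ell_q$ cross at a time in $J_i$. We claim that each $p\in G^*$ has a neighborhood $U$ and an index $i$ with
$$G^*\cap U\cap(p+C_i)=\emptyset.\tag{4.1}$$

This is clear if $G$ misses $p+C_1$. Otherwise, choose $q\in G\cap(p+C_1)$ and put $U=q+C_1$, an open neighborhood of $p$. Since $\ell_p$ and $\ell_q$ cross, one affine map $h$ agrees with $f$ on both. If $p'\in G\cap U\cap(p+C_2)$, then $\ell_{p'}$ meets $\ell_q$ at a time in $J_1$ and $\ell_p$ at a time in $J_2$. Along $\ell_{p'}$, the map $f-h$ is affine and has two zeros, so it vanishes. As $U\cap(p+C_2)$ is open, every such $p'$ is flat. This proves (4.1).

Split $G^*$ into countably many pieces according to $i$, a radius for which (4.1) holds, and a ball of smaller diameter containing the point. No difference of two points in a piece belongs to $C_i$. Projection along a fixed vector of $C_i$ is therefore bi-Lipschitz on that piece, so the piece lies on a Lipschitz curve. Applying $w$ finishes the proof of (ii).

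(ii)⇒(iii). After subdividing the curves and permuting the first two coordinates, each of countably many pieces of $D$ consists of multiples of vectors $(1,b(s),c(s))$, $s\in[0,1]$, with $b$ and $c$ Lipschitz. For small $\tau>0$, the map $\Psi(t,s)=(t,s+tb(s))$ is bi-Lipschitz on $[0,\tau]\times[0,1]$. Define $g(\Psi(t,s))=tc(s)$, and extend $g$ to a compactly supported Lipschitz map. Its graph contains segments in all the directions $(1,b(s),c(s))$.

Let $f$ be a sum of translates of these maps with disjoint, locally finite supports. Proposition 3.3 gives $D\subset\mathcal A(f)$. Finally, (iii)⇒(i) is trivial. □

The next result is a Sard theorem for admissible directions. Treating a Jacobian as a polynomial in $t$ is a familiar device in Kakeya problems, see [6]. Here we apply it to the possibly very irregular set $G(f)$.

**Theorem 4.2.** *If $f:\mathbb R^n\to\mathbb R^m$ is $C^k$, with $n\geq 2$ and $k\ge1$, then*
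$$\mathcal H^{\,n+(n-1)/k}(\mathcal A(f))=0.$$
*In particular, $\mathcal A(f)$ is Lebesgue null if $km\ge n-1$, and $\dim_H\mathcal A(f)\le n$ if $f$ is $C^\infty$.*

*Proof.* Put $s=n-1+(n-1)/k$. If $\mathcal H^s(V)=0$, then $\mathcal H^{s+1}(\mathbb R\times V)=0$. By Proposition 3.6, it is therefore enough to prove that $\mathcal H^s(V(f))=0$.

For $p\in G=G(f)$, let $\mathcal I_p$ be the space of germs at $p$ of real $C^k$ functions vanishing on $G$. Let $e(p)$ be the dimension of $\{d\phi(p):\phi\in\mathcal I_p\}$, and put $G_e=\{p\in G:e(p)=e\}$.

Given $p\in G_e$, choose $C^k$ functions $\phi_1,\dots,\phi_e$ on an open neighborhood $U$ of $p$ which vanish on $G\cap U$ and have independent differentials throughout $U$. Their common zero set is a $C^k$ manifold $M\supset G\cap U$ of dimension $r=2n-2-e$. At every $q\in G_e\cap U$, the covectors $d\phi_i(q)$ span $\{d\phi(q):\phi\in\mathcal I_q\}$. Hence every $\phi\in\mathcal I_q$ has zero differential on $T_qM$.

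For each $t\in[0,1]$, apply this to the components of
$$(a,b)\mapsto f(t,a+tb)-\alpha(a,b)-t\beta(a,b).$$
On $T_qM$, we obtain
$$d\alpha+t\,d\beta=\partial_{x'}f(t,a+tb)\circ(da+t\,db).$$
Thus the linear map $(da,d\alpha)+t(db,d\beta)$ on $T_qM$ factors through $\mathbb R^{n-1}$. Each of its $n\times n$ minors is a polynomial in $t$ vanishing on $[0,1]$. The coefficient of $t^n$ is the corresponding minor of $dw=(db,d\beta)$. Therefore $w|_M$ has rank at most $n-1$ on $G_e\cap U$.

If $r\ge n$, (F2) gives $\mathcal H^s(w(G_e\cap U))=0$, because $r-(n-1)\le n-1$. If $r\le n-1$, the same holds because $r<s$. Countably many sets $G_e\cap U$ cover $G$. □

Without smoothness, Kakeya estimates can be applied. The next proof uses the shearing argument of [8, Lemma 2.5].

**Proposition 4.3.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have nonempty values. If $n<d\le n+m$ and $\kappa(d)>n$, then*
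$$\dim_H\mathcal A(F)\le n+d-\kappa(d).$$

*Proof.* By Proposition 3.6, it suffices to show that $\dim_HV\le n+d-1-\kappa(d)$ when $V=w(G')$ and $G'\subset G(f)$ is nonempty and compact. By (F3), choose a linear $\pi:\mathbb R^{n+m-1}\to\mathbb R^{d-1}$ with
$$s:=\dim_H\pi V=\min\{\dim_HV,d-1\}.$$
The compact set
$$E=\{(t,\pi(a+tb,f(t,a+tb))):t\in[0,1],\ (a,b)\in G'\}$$
lies in a Lipschitz image of a ball in $\mathbb R^n$. Hence $\overline{\dim}_BE\le n$.

Take $S$ from (F4) for $\pi V$, and put $E'=\{(t,z+tc):(t,z)\in E,\ c\in S\}$. Then $\overline{\dim}_BE'\le n+d-1-s+\varepsilon$. Moreover, $E'$ contains a segment of length at least one in each direction $(1,z)$ with $z\in\pi V+S$. These directions have nonempty interior, so letting $\varepsilon\to0$ gives $\kappa(d)\le n+d-1-s$.

Since $\kappa(d)>n$, we have $s<d-1$. Thus $s=\dim_HV$, and the required bound follows. □

**Corollary 4.4.** *If $F$ has nonempty values and $m\ge n-2$, then $\mathcal A(F)$ is Lebesgue null.*

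*Proof.* For $n=2$, use Theorem 4.1. For $n\ge3$, take $d=n+m$. Then $\kappa(d)>(d+2)/2\ge n$ by (F5), and Proposition 4.3 applies. □

**Remark 4.5.** Corollary 4.4 applies to the feasible-set and proper perturbation maps of a vector problem with $n$ parameters and $m\ge n-2$ objectives, provided their values are nonempty. For almost every direction, the hypothesis of [16, Proposition 5.1] then fails at all points simultaneously.

For $n=3$, the equality $\kappa(4)=4$ of the preprint [12] improves this to the sharp bound $\dim_H\mathcal A(F)\le3$. No other statement here depends on [12].

## 5 Equivalence with the Kakeya Conjecture

We now reverse the implication in Proposition 4.3. The first step splits a thin Kakeya set into many separated ones. One translate for each new set need not suffice, so each segment is allowed to choose among $2n$ random translations.

**Proposition 5.1.** *Let $L\subset\mathbb R^n$ be a Kakeya set, let $0<\delta,\varepsilon<1$, and let $Q\ge2$ be an integer with*
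$$2n\,5^nQ\,N(L,\delta)\le\varepsilon^n\delta^{2-n}.\tag{5.1}$$
*Then there are Kakeya sets $L_1,\dots,L_Q\subset L+\varepsilon\mathbb B$ at mutual distances at least $\delta$, each contained in a union of $2n$ translates of $L$.*

*Proof.* Cover $L$ by $N=N(L,\delta)$ balls of radius $\delta$. For each pair of these balls, select a unit segment of $L$ with one endpoint in each, if one exists. The resulting family $\Sigma$ has at most $N^2$ members. Every unit segment of $L$ lies in $\ell+2\delta\mathbb B$ for some $\ell\in\Sigma$.

Choose independent vectors $\tau_{ir}$, uniformly distributed in $\varepsilon\mathbb B$, for $1\le i\le Q$ and $1\le r\le2n$. Put
$$W_i=\bigcup_r(L+\tau_{ir}),\qquad W^i=\bigcup_{i'\ne i}W_{i'}.$$
Fix $i$ and $\ell\in\Sigma$, and condition on all $\tau_{i'r}$ with $i'\ne i$. Call $\tau$ *bad* if $\operatorname{dist}(\ell+\tau,W^i)\le3\delta$.

The sets $W^i$ and $\ell$ are covered by at most $2nQN$ and $1/\delta$ balls of radius $\delta$, respectively. The bad vectors are therefore covered by at most $2nQN/\delta$ balls of radius $5\delta$. By (5.1), each $\tau_{ir}$ is bad with conditional probability at most
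$$\frac{2nQN}{\delta}\Big(\frac{5\delta}{\varepsilon}\Big)^n\le\delta.$$
All $2n$ of them are bad with probability at most $\delta^{2n}$.

By (5.1) again, the number of pairs $(i,\ell)$ is at most $QN^2<\delta^{4-2n}$. Hence, with probability greater than $1-\delta^4$, every pair has a vector $\tau_{ir}$ that is not bad. Fix such an outcome and set
$$L_i=\{x\in W_i:\operatorname{dist}(x,W^i)\ge\delta\}.$$
These compact sets are at mutual distances at least $\delta$. Each contains a translate of every unit segment of $L$, so each is a Kakeya set. □

We iterate this over a sequence of scales.

**Proposition 5.2.** *Let $K\subset\mathbb R^n$ be a Kakeya set. Suppose $0<\delta_0<1$ and, for all $j\ge1$, that $0<\delta_j\le\delta_{j-1}/2$, that $Q_j\ge2$ is an integer, and that*
$$(2n)^j40^nQ_j\,N(K,\delta_j)\le\delta_{j-1}^n\delta_j^{2-n}.\tag{5.2}$$
*Let $\Omega=\prod_{j\ge1}\Omega_j$, where $\Omega_j$ has $Q_j$ elements. Then there are Kakeya sets $K_\omega$, $\omega\in\Omega$, with compact union $Z$, such that*
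$$\operatorname{dist}(K_\omega,K_{\omega'})\ge\delta_j/2\tag{5.3}$$
*whenever $\omega$ and $\omega'$ first differ at index $j$.*

*Proof.* Start with $L_\emptyset=K$. Suppose that, for a word $\sigma$ of length $j-1$, the Kakeya set $L_\sigma$ lies in $(2n)^{j-1}$ translates of $K$. By (5.2), Proposition 5.1 applies to $L_\sigma$ with $\varepsilon=\delta_{j-1}/8$, $\delta=\delta_j$ and $Q=Q_j$. It gives sets $L_{\sigma i}$, $i\in\Omega_j$, each contained in $(2n)^j$ translates of $K$.

For a word $\sigma$ of length $j$, put $\widehat L_\sigma=L_\sigma+(\delta_j/4)\mathbb B$. Since $\delta_j/8+\delta_{j+1}/4\le\delta_j/4$, we have $\widehat L_{\sigma i}\subset\widehat L_\sigma$. Define
$$K_\omega=\bigcap_j\widehat L_{\omega_1\dots\omega_j}.$$
A decreasing intersection of Kakeya sets is a Kakeya set, by compactness. The separation at step $j$ gives (5.3). Finally, $Z=\bigcap_j\bigcup_{|\sigma|=j}\widehat L_\sigma$ is compact. □

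The next proof labels the sets $K_\omega$ by digit expansions, as in Whitney's counterexample to the Sard property [20]. Passing to Cartesian powers to increase codimension is a standard device, compare [7].

**Theorem 5.3.** *Suppose $\kappa(d)<d$ for some $d$. Then there is $\theta>0$ such that the following hold for all positive integers $k,m,n$ with $km\le\theta n$.*

(i) *There are a $C^k$ map $h:\mathbb R^n\to\mathbb R^m$ and a compact set $Z$ such that $Z\cap h^{-1}(\xi)$ contains a Kakeya set for every $\xi\in[0,1]^m$.*

(ii) *There is a $C^k$ map $f:\mathbb R^n\to\mathbb R^m$ for which every $(\bar u,\bar v)$ with $\bar u\ne0$ is admissible.*

*Proof.* (i) Choose a Kakeya set $K_0\subset\mathbb R^d$ and $\eta>0$ with $\overline{\dim}_BK_0<(1-2\eta)d$. Fix an integer $M\ge2/\eta$ and put
$$\theta=\min\Big\{\frac1{2d},\ \frac{\eta}{4M+6}\Big\}.$$
If $km\le\theta n$, then $n\ge2d$ and
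$$M(k+1)m+3\le(2M+3)km\le\eta n/2.\tag{5.4}$$

Write $n=qd+r$ with $0\le r<d$, so that $qd\ge n/2$. The Kakeya set $K=K_0^q\times[0,1]^r$ has upper box dimension less than $(1-\eta)n$. Choose $\delta_0$, the reciprocal of an integer, so small that $2n\,40^n\delta_0\le1$ and
$$N(K,\delta)\le\delta^{-(1-\eta)n}\quad\text{for }0<\delta\le\delta_0.$$
Set
$$\delta_j=\delta_0^{M^j},\qquad b_j=\delta_{j+1}^{-(k+1)},\qquad\Omega_j=\{0,\dots,b_j-1\}^m.$$
Then $Q_j=\delta_j^{-M(k+1)m}$ and $\delta_{j-1}^n=\delta_j^{n/M}\ge\delta_j^{\eta n/2}$. By (5.4), the left side of (5.2) divided by its right side is at most
$$(2n)^j40^n\delta_j^{\,\eta n/2-M(k+1)m-2}\le(2n)^j40^n\delta_j\le1.$$
Proposition 5.2 therefore provides the sets $K_\omega$ and $Z$.

Define $h$ on $Z$ by
$$h(x)=\sum_{j\ge1}\frac{\omega_j}{b_1\cdots b_j}\qquad(x\in K_\omega).$$
Every $\xi\in[0,1]^m$ has such an expansion. Let $x\in K_\omega$ and $y\in K_{\omega'}$, where $\omega$ and $\omega'$ first differ at $j$. If $j\ge2$, then (5.3) gives
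$$\|h(x)-h(y)\|\le\frac{\sqrt m}{b_{j-1}}=\sqrt m\,\delta_j^{k+1}\le\sqrt m\,(2\|x-y\|)^{k+1}.$$
If $j=1$, the same estimate holds with a larger constant, since $h$ is bounded and $\|x-y\|\ge\delta_1/2$. By (F1), $h$ extends to a $C^k$ map.

(ii) Take a smooth compactly supported function $\chi$ equal to one on $Z$. For $1\le i\le n$ and $z\in\mathbb Z^m$, put
$$g_{i,z}(x)=\chi(x)\,x_i\,(h(x)+z).$$
Given $(\bar u,\bar v)$ with $\bar u_i\ne0$, write $\bar v/\bar u_i=\xi+z$ with $\xi\in[0,1]^m$ and $z\in\mathbb Z^m$. By (i), $Z\cap h^{-1}(\xi)$ contains a segment parallel to $\bar u$. On this segment, $g_{i,z}(x)=x_i\bar v/\bar u_i$. Hence $(\bar u,\bar v)\in\mathcal A(g_{i,z})$ by Proposition 3.3.

Let $f$ be a sum of translates of the countably many $g_{i,z}$, with disjoint and locally finite supports. □

We can now state the main equivalence.

**Theorem 5.4.** *The following statements are equivalent.*

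(i) *For every $d$, every Kakeya set in $\mathbb R^d$ has upper box dimension $d$.*

(ii) *For all $n,m$ and every $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with nonempty values, $\dim_H\mathcal A(F)\le n$.*

(iii) *For all $n,m$ and every such $F$, the set $\mathcal A(F)$ is Lebesgue null.*

(iv) *For every $\theta>0$ there are positive integers $k,m,n$ with $km\le\theta n$ such that every $C^k$ map $\mathbb R^n\to\mathbb R^m$ has an inadmissible direction with $\bar u\ne0$.*

(v) *For every $d$, every Kakeya set in $\mathbb R^d$ has Assouad dimension $d$.*

*Proof.* Proposition 4.3 with $d=n+1$ gives (i)⇒(ii), and (ii)⇒(iii) is clear. For (iii)⇒(iv), take $k=m=1$ and $n\ge1/\theta$. Theorem 5.3 gives (iv)⇒(i). Since $\overline{\dim}_B\le\dim_A$, (i) implies (v).

Suppose (i) fails. Take $h$ and $Z$ from Theorem 5.3, with $k=m=1$ and $n$ large. Let $\Gamma\subset\mathbb R^{n+1}$ be the graph of $x\mapsto x_1h(x)$ over a closed ball containing $Z$. It is bi-Lipschitz equivalent to that ball, so $\dim_A\Gamma=n$. It contains a unit segment in every direction $(\bar u,\bar v)$ with $0<\bar v<\bar u_1$. Finitely many rotated copies of $\Gamma$ therefore form a Kakeya set in $\mathbb R^{n+1}$ of Assouad dimension $n$. Thus (v) fails. □

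**Corollary 5.5.** *For $n\ge2$, let $k(n)$ be the least $k\ge1$ such that $\mathcal A(f)$ is Lebesgue null for every $C^k$ function $f:\mathbb R^n\to\mathbb R$. If the upper box Kakeya conjecture holds, then $k(n)=1$ for all $n$. Otherwise, there is $\theta>0$ with*
$$\theta n<k(n)\le n-1\qquad\text{for all }n\ge2.$$

*Proof.* Combine Theorems 4.2, 5.3 and 5.4. □

Theorem 4.1 shows that $\mathcal A(F)$ has $\sigma$-finite $\mathcal H^2$ measure when $n=2$. In view of [3], one may hope for $\sigma$-finite $\mathcal H^n$ measure in general. Even for $C^\infty$ functions, this would imply the Kakeya conjecture for lower box dimension.

**Proposition 5.6.** *Suppose that some Kakeya set $K_0\subset\mathbb R^d$ has $\underline{\dim}_BK_0<d$. Then, for some $n$, there is a $C^\infty$ function $f:\mathbb R^n\to\mathbb R$ such that $\mathcal A(f)$ does not have $\sigma$-finite $\mathcal H^n$ measure.*

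*Proof.* Take $K=K_0^q$ and $n=qd$, with $q$ so large that $\underline{\dim}_BK<n-3$. Then $N(K,\delta)\le\delta^{3-n}$ for arbitrarily small $\delta$. Starting from $\delta_0=1/2$, choose such scales successively with $2(2n)^j40^n\delta_j\le\delta_{j-1}^n$. Proposition 5.2 applies with $\Omega_j=\{0,1\}$.

On $K_\omega$, put $h=\sum_j\omega_j\delta_j^{\,j}$. Since $\delta_{j+1}^{\,j+1}\le\delta_j^{\,j}/4$, distinct sequences give distinct values. If two sequences first differ at $j$, their values differ by at most $2\delta_j^{\,j}$. By (5.3) and (F1), $h$ has a $C^\infty$ extension.

For $f(x)=x_1h(x)$, the set $\mathcal A(f)$ contains
$$\{(\bar u,\xi\bar u_1):\bar u_1\ne0\}$$
for uncountably many $\xi$. These are disjoint Borel sets of positive $\mathcal H^n$ measure. □

**Remark 5.7.** The equivalences in Theorem 5.4 concern all dimensions together, since the construction raises the dimension. In particular, we do not claim that the Assouad and upper box forms are equivalent in each fixed dimension. We also leave open whether $\mathcal A(F)$ has $\sigma$-finite $\mathcal H^n$ measure for $n\ge3$.
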